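# At which robustness levels does a functional worst-risk minimizer exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-risk minimization protects a predictor against distribution shifts up to $\gamma$ times as strong as an observed one, and its solution is usually followed as $\gamma$ varies. In a functional structural equation model the solution is a square-integrable kernel, for which an existence criterion is known at each fixed $\gamma$. We ask which sets of levels can satisfy this criterion. The answer is a trichotomy in the regularity of the shift relative to the noise. For a Brownian or Ornstein–Uhlenbeck covariate and shifts of Sobolev order $s$, it gives a sharp transition at $s=2$. For $s<2$ the possible sets are exactly the $F_\sigma$ sets, so a minimizer may exist at the rational levels only. For $s\ge2$ they are exactly $(0,\infty)$ and the finite or infinite increasing sequences with $\sum_j j^{2s-2}/\gamma_j<\infty$. All of these sets occur in one confounded model, under Gaussian shifts that do not act on the target. The transition is also statistical. Given the observational law, existence can be decided consistently when $s\ge2$, whereas for $s<2$ no test separates existence at every level from existence at none.

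## 1. Introduction

A predictor is often used under conditions that differ from those in which it was fitted. When data from several environments are available, their differences indicate the directions in which the distribution may move. One can then minimize the largest risk over all future shifts in those directions, up to a chosen strength. The data do not determine this strength, so the result of the analysis is a family of predictors indexed by a robustness level $\gamma$.

For linear structural equation models (SEMs), this programme was carried out by Rothenhäusler et al. (2021) under the name *anchor regression*. Kania and Wit (2022) introduced *causal regularization*, which requires only an observational and a shifted environment; see also Berarducci et al. (2026). In these finite-dimensional models a minimizer exists at every level. Under the usual rank conditions it is a rational function of $\gamma$, which leads from the regression coefficient to the causal coefficient if the target is not intervened on.

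Kennerberg and Wit (2025) extended the worst-risk decomposition to *functional SEMs*, and Kennerberg (2026) developed the underlying extremal principle further. For functional data a least squares minimizer need not exist. He et al. (2010) and Mollenhauer, Mücke and Sullivan (2022) give criteria for a single distribution, and Theorem 4.1 of Kennerberg and Wit (2025) gives one for the worst risk at a single level. Other work avoids the issue by enlarging the model (Berrendero, Cholaquidis and Cuevas, 2020) or by allowing misspecification (Baquet and Van Bever, 2026).

To our knowledge, the dependence of existence on $\gamma$ has not been studied. The criterion of Kennerberg and Wit does not display it, because it is written in an eigenbasis that itself moves with $\gamma$. One might expect no dependence at all, since the worst risks at any two levels agree up to constant factors. One might at least expect a minimizer to exist whenever the regression kernel and the causal kernel do. Both expectations are false.

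Our purpose is to determine the possible sets of levels at which a minimizer exists. Section 2 sets up the model. Section 3 contains the main result, which classifies these sets according to how the path space of the shift meets the range of the observational covariance. Section 4 gives an explicit criterion for smooth shifts. In Section 5 we show that the condition separating discrete from arbitrary $F_\sigma$ sets also determines whether existence can be learned from data. The proofs are collected in the supplement.

Some of our tools have precedents elsewhere. The $F_\sigma$ sets also describe point spectra of Hilbert space operators (Nikol'skaya, 1974). There the operator is free, whereas here a positive operator is given and only a small positive perturbation of prescribed regularity may be chosen. The link between zeros of Cauchy transforms and rank-one perturbations is classical, and is used for inverse spectral problems by Demuth, Hansmann and Katriel (2008), Baranov and Yakubovich (2013), and Dobosevych and Hryniv (2021). Topological obstructions to testing go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994).

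## 2. Functional structural equation models

### 2.1. Environments and the worst risk

Let $G=L^2([T_1,T_2])$, $H=G^p$ and $\mathcal V=L^2(\mathbb P;G\times H)$, on a probability space that carries an i.i.d. standard Gaussian sequence. We write $u\otimes v$ for the operator $x\mapsto\langle v,x\rangle u$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A kernel $\beta\in L^2([T_1,T_2]^2)^p$ is identified with a Hilbert–Schmidt operator $G\to H$, so that the prediction from $x\in H$ is $\beta^*x$.

We use the model of Kennerberg and Wit (2025). It consists of a centred noise $\epsilon\in\mathcal V$ and a structural operator $\mathcal T$ for which $\mathcal S=(I-\mathcal T)^{-1}$ is bounded. A shift $A\in\mathcal V$ produces the environment
$$(Y^A,X^A)=\mathcal S(A+\epsilon_A),$$
where $\epsilon_A$ is a copy of $\epsilon$ independent of $A$. The zero shift gives the observational environment $O$. Put
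$$(U,W)=\mathcal SA,\qquad P=\mathbb E[X^O\otimes X^O],\qquad Q=\mathbb E[W\otimes W].$$

Let $R_A(\beta)=\mathbb E\|Y^A-\beta^*X^A\|^2$ and $C^\gamma(A)=\{A'\in\mathcal V:\mathbb E[A'\otimes A']\preceq\gamma\,\mathbb E[A\otimes A]\}$. Theorem 3.7 of Kennerberg and Wit (2025) states that, for $\gamma>0$,
$$\Phi_\gamma(\beta):=\sup_{A'\in C^\gamma(A)}R_{A'}(\beta)=R_O(\beta)+\gamma R_\Delta(\beta),$$
where $R_\Delta(\beta)=R_A(\beta)-R_O(\beta)=\mathbb E\|U-\beta^*W\|^2$.

**Standing assumptions.** The operator $P$ is injective, $R_O$ has a minimizer $\beta_0$, and $\mathcal S$ is a bijection of $G\times H$.

The first two assumptions say that ordinary regression has a unique solution, so any failure of existence is caused by the shift. The third holds whenever $\mathcal T$ is a bounded operator on $G\times H$. It is used only to produce shifts with a prescribed effect $(U,W)$.

By convexity, $\beta$ minimizes $\Phi_\gamma$ if and only if
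$$K_\gamma\beta=Z_\gamma,\qquad K_\gamma=P+\gamma Q,\quad Z_\gamma=P\beta_0+\gamma\,\mathbb E[W\otimes U].\tag{2.1}$$
There is at most one solution, which we denote by $\beta_\gamma$.

**Definition 2.1 (Existence set).** $\mathcal E(A)$ is the set of $\gamma>0$ for which $\Phi_\gamma$ has a minimizer in $L^2([T_1,T_2]^2)^p$.

We say that $A$ *preserves* a kernel $\beta_c$ if $U=\beta_c^*W$. When the target has the structural equation $Y=\beta_c^*X+A(1)+\epsilon(1)$, this means precisely that $A(1)=0$. For such a shift we put $\theta=\beta_c-\beta_0$ and $D_\gamma=\beta_c-\beta_\gamma$. Equation (2.1) becomes
$$(P+\gamma Q)D_\gamma=P\theta.\tag{2.2}$$

**Remark 2.2.** If $P$ and $Q$ commute, (2.2) is solvable for every $\gamma$. Models specified coordinatewise in a common eigenbasis therefore hide the behaviour studied here.

### 2.2. Regularity classes of shifts

**Definition 2.3.** A *regularity class* is a separable Hilbert space $\mathcal X$, continuously embedded in $H$, such that $\mathcal G=\{g\in H:Pg\in\mathcal X\}$ is dense in $H$. We put
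$$\mathcal V(\mathcal X)=\{A\in\mathcal V:W\in L^2(\mathbb P;\mathcal X)\},\qquad \mathcal X_0=\mathcal X\cap\operatorname{Range}P.$$

The density condition holds whenever $\mathcal X$ contains the eigenfunctions of $P$. It implies that $\mathcal X_0=P\mathcal G$ is dense in $H$. The choice $\mathcal X=H$ allows all shifts.

If $\mathcal X_0$ is closed in $\mathcal X$, then $P^{-1}:\mathcal X_0\to H$ is bounded by the closed graph theorem. Since $P$ has finite trace, $J=P^{-1/2}:\mathcal X_0\to H$ is then Hilbert–Schmidt. We denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

### 2.3. Example: a confounded Ornstein–Uhlenbeck covariate

Let $p=1$ and $[T_1,T_2]=[0,1]$, and consider
$$Y=\beta_c^*X+A(1)+\epsilon(1),\qquad X=A(2)+\epsilon(2).$$
Here $\epsilon(2)$ is centred Gaussian with covariance $\frac12e^{-|t-t'|}$. Confounding enters through
$$\epsilon(1)=-\langle h,\epsilon(2)\rangle\chi+\epsilon',\qquad h(t)=6t(1-t),$$
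where $0\ne\chi\in G$ and $\epsilon'$ is an independent, nonzero, centred Gaussian process. Then $W=A(2)$ and $\theta=h\otimes\chi$.

Write $\mathbb H^s$ for the Sobolev space of order $s$. We have $P^{-1}u=u-u''$ on
$$\operatorname{Range}P=\{u\in\mathbb H^2:u'(0)=u(0),\ u'(1)=-u(1)\},$$
and $\langle u,P^{-1}u\rangle=\int_0^1(u^2+u'^2)+u(0)^2+u(1)^2$. We return to this system in Section 4.2.

## 3. Classification of existence sets

We begin with a constraint that holds for every shift.

**Lemma 3.1.** *Fix a kernel $b$. Let $N(A,\gamma)=\|\beta_\gamma-b\|_2$ for $\gamma\in\mathcal E(A)$, and $N(A,\gamma)=\infty$ otherwise. Then $N$ is lower semicontinuous on $\mathcal V\times(0,\infty)$. In particular, $\mathcal E(A)$ is an $F_\sigma$ set, that is, a countable union of closed sets.*

The main result says when there are further constraints, and what they are.

**Theorem 3.2 (Trichotomy).** *Let $\mathcal X$ be a regularity class, and let $A$ range over $\mathcal V(\mathcal X)$.*

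1. *If $\mathcal X_0=\mathcal X$, then $\mathcal E(A)=(0,\infty)$ and $\gamma\mapsto\beta_\gamma$ is real analytic.*

2. *If $\mathcal X_0$ is a proper closed subspace of $\mathcal X$, then $\mathcal E(A)$ either equals $(0,\infty)$ or has finitely many points in each bounded interval. If moreover $\sigma_j\asymp j^{-\nu}$, the sets that occur are exactly $(0,\infty)$ and the empty, finite or infinite sets $\{\gamma_1<\gamma_2<\cdots\}\subset(0,\infty)$ with*
$$\sum_j\frac{j^{2\nu}}{\gamma_j}<\infty.\tag{3.1}$$

3. *If $\mathcal X_0$ is not closed in $\mathcal X$, the sets that occur are exactly the $F_\sigma$ subsets of $(0,\infty)$.*

*Each set in these two lists is realized by a centred Gaussian shift preserving a prescribed kernel $\beta_c\ne\beta_0$. In case 3 this kernel is arbitrary. In case 2 it may be any kernel for which $\beta_c-\beta_0$ has finite rank.*

The class $\mathcal X=H$ always falls under case 3. Thus every model satisfying the standing assumptions has a shift for which a minimizer exists exactly at the rational levels, and another for which it exists exactly on a Cantor set. No shift gives the irrational levels.

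In case 3 we can also prescribe how far the minimizer lies from the causal kernel.

**Theorem 3.3.** *Suppose that $\mathcal X_0$ is not closed in $\mathcal X$. Let $\beta_c\ne\beta_0$, let $0<\eta<1$, and let $\Lambda:(0,\infty)\to[0,\infty]$ be lower semicontinuous. There is a centred Gaussian shift preserving $\beta_c$, with $Q$ injective and $\mathbb E\|W\|_{\mathcal X}^2\le\eta^2$, such that $\mathcal E(A)=\{\Lambda<\infty\}$ and*
$$\|\beta_\gamma-\beta_c\|_2^2=\|\beta_0-\beta_c\|_2^2+\Lambda(\gamma)+\rho(\gamma),\qquad\gamma\in\mathcal E(A).$$
*Here $\rho$ is continuous on $(0,\infty)$, and $|\rho|\le\eta$ on $[\eta,1/\eta]$.*

Since $Q$ is injective, $\beta_c$ is identified as the only zero of $R_\Delta$. Even so, a path that exists at every level need not be regular. Take $\Lambda(a/b)=1-1/b$ at reduced fractions and $\Lambda=1$ elsewhere. The resulting path is discontinuous at every rational level.

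We next specialize to Sobolev shifts. Let $p=1$. We say that $P$ has *order $2m$* if its eigenfunctions are $C^\infty$ on $[T_1,T_2]$, its range is a closed subspace of $\mathbb H^{2m}$ of finite positive codimension, and $\langle u,P^{-1}u\rangle\asymp\|u\|_{\mathbb H^m}^2$ on that range. Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process have $m=1$.

**Corollary 3.4 (Sobolev threshold).** *Let $P$ have order $2m$, and let $A$ range over $\mathcal V(\mathbb H^s)$. For $0\le s<2m$, the existence sets are exactly the $F_\sigma$ sets. For $s\ge2m$, they are exactly $(0,\infty)$ and the empty, finite or infinite sets $\{\gamma_1<\gamma_2<\cdots\}$ with $\sum_j j^{2(s-m)}/\gamma_j<\infty$.*

## 4. Worst-risk minimization under smooth shifts

### 4.1. An explicit criterion

In this section $\mathcal X_0$ is closed in $\mathcal X$ and $A\in\mathcal V(\mathcal X)$. Density of $\mathcal G$ is not needed. Define Hilbert–Schmidt operators $B:L^2(\mathbb P)\to\mathcal X$ and $r:G\to L^2(\mathbb P)$ by
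$$B\xi=\mathbb E[\xi W],\qquad r\chi=\langle U-\beta_0^*W,\chi\rangle.$$
Their squared Hilbert–Schmidt norms are $\mathbb E\|W\|_{\mathcal X}^2$ and $R_\Delta(\beta_0)$. The adjoint $B^*$ is always taken with respect to $H$, so $B^*g=\langle W,g\rangle$.

Let $\Pi$ be the orthogonal projection onto the closed subspace $\{\xi:B\xi\in\mathcal X_0\}$, and put
$$C=P^{-1}B\Pi,\qquad M=C^*PC,\qquad\delta_\gamma=\gamma C(I+\gamma M)^{-1}r.$$

**Proposition 4.1.** *We have $\gamma\in\mathcal E(A)$ if and only if*
$$F(\gamma):=(I-\Pi)(r-B^*\delta_\gamma)=0.$$
*In that case $\beta_\gamma=\beta_0+\delta_\gamma$ and, with $c_0=\|P^{-1}\|_{\mathcal X_0\to H}$,*
$$\|\beta_\gamma-\beta_0\|_2^2\le\gamma^2c_0^2\,\mathbb E\|W\|_{\mathcal X}^2\,R_\Delta(\beta_0).\tag{4.1}$$

*In particular, suppose that $A$ preserves $\beta_c$ and that, in $L^2(\mathbb P;\mathcal X)$,*
$$W=\xi_0f+\sum_{j\ge1}t_j^{-1/2}\xi_ju_j.\tag{4.2}$$
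*Here the $\xi_j$ are orthonormal, $t_j>0$, $f\in\mathcal X\setminus\mathcal X_0$, and the $u_j\in\mathcal X_0$ satisfy $\langle u_i,P^{-1}u_j\rangle=1_{i=j}$. Then $\gamma\in\mathcal E(A)$ if and only if*
$$\theta^*f=\sum_j\frac{\gamma}{\gamma+t_j}\langle f,P^{-1}u_j\rangle\,\theta^*u_j.\tag{4.3}$$

**Corollary 4.2.**

1. *For any shift with $\operatorname{rank}Q=k<\infty$, the set $\mathcal E(A)$ is $(0,\infty)$ or has at most $k$ points.*
2. *If $\mathcal X_0$ is closed, $A\in\mathcal V(\mathcal X)$ preserves $\beta_c$, and $\theta$ has dense range, then $\mathcal E(A)$ is $(0,\infty)$ or empty.*

The second statement shows that some restriction on the prescribed kernel is needed in case 2 of Theorem 3.2.

### 4.2. Illustration

Consider the system of Section 2.3 with $A(1)=0$. First add a constant to the covariate, so that $W=\mathbf 1$. This function violates the boundary conditions defining $\operatorname{Range}P$, and $\theta^*\mathbf 1=\chi\ne0$. By (4.3), there is no minimizer at any level.

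Next let $W=\xi_0\mathbf 1+\xi_1w$, with independent standard Gaussian coefficients and
$$w(t)=(P\mathbf 1)(t)=1-\tfrac12(e^{-t}+e^{t-1}).$$
We have $\langle w,P^{-1}w\rangle=1/e$ and $\langle h,w\rangle=7-18/e$. Equation (4.3) reads $\gamma+e=(7e-18)\gamma$. A minimizer therefore exists at the single level
$$\gamma=\frac{e}{7e-19}\approx97.2.$$

For shifts in $\mathbb H^2$ there is a simple remedy: include the endpoint values $X_0$ and $X_1$ as two scalar covariates. The covariance of $(X^O,X^O_0,X^O_1)$ maps $(g,a,b)$ to $(u,u(0),u(1))$, where
$$u=Pg+\tfrac12(ae^{-t}+be^{t-1}).$$
Every $u\in\mathbb H^2$ has exactly one such representation, and $(\beta_0,0,0)$ minimizes the observational risk. Proposition 4.1 uses only the Hilbert structure of $H$, so it applies on $H\times\mathbb R^2$ with $\Pi=I$. In the enlarged model, $R_O+\gamma R_\Delta$ has a minimizer at every level, and the path is analytic.

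## 5. Deciding existence from data

We observe $n$ independent, fully recorded copies of $(Y,X)$ from each environment. The two samples are independent, and we assume $\mathbb E\|\epsilon\|^3+\mathbb E\|A\|^3<\infty$.

### 5.1. Estimation without assuming existence

Both $K_\gamma$ and $Z_\gamma$ are combinations of second moments from the environments $A$ and $O$, with weights $\gamma$ and $1-\gamma$. Let $\hat K_\gamma$ and $\hat Z_\gamma$ be their empirical versions. Define
$$\hat\beta_\gamma=(\hat K_\gamma+n^{-1/4}I)^{-1}\hat Z_\gamma,$$
with $\hat\beta_\gamma=0$ if the inverse does not exist. The following auxiliary result is the standard behaviour of Tikhonov regularization.

**Proposition 5.1.** *Almost surely, the following hold for every $\gamma>0$. First, $\Phi_\gamma(\hat\beta_\gamma)\to\inf\Phi_\gamma$. Second, $\|\hat\beta_\gamma-\beta_\gamma\|_2\to0$ if $\gamma\in\mathcal E(A)$, and $\|\hat\beta_\gamma\|_2\to\infty$ otherwise.*

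The optimal worst risk can thus be approached at every level, but the fitted kernel converges only on $\mathcal E(A)$.

### 5.2. Testing for existence

Before interpreting a fitted kernel, one would like to know which of the two alternatives holds.

**Theorem 5.2.** *Let the regularity class $\mathcal X$ and the observational law be known.*

1. *Suppose that $\mathcal X_0$ is closed in $\mathcal X$. There are data-dependent sets $\hat{\mathcal E}_n$ such that, for every $A\in\mathcal V(\mathcal X)$ with finite third moment, almost surely*
$$1_{\hat{\mathcal E}_n}(\gamma)\to1_{\mathcal E(A)}(\gamma)\quad\text{for all }\gamma>0.$$

2. *Suppose that $\mathcal X_0$ is not closed, the noise is Gaussian, and $R_O(\beta_0)>0$. There are no tests $\varphi_n\in[0,1]$ such that, for all centred Gaussian $A\in\mathcal V(\mathcal X)$,*
$$\mathbb E\varphi_n\to1\ \text{ if }\mathcal E(A)=(0,\infty),\qquad\mathbb E\varphi_n\to0\ \text{ if }\mathcal E(A)=\emptyset.$$

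The second part excludes even pointwise consistency. In the system of Section 2.3, existence is decidable over shifts of Sobolev order $s$ if and only if $s\ge2$.

## 6. Conclusion

In a functional SEM, the existence of a worst-risk minimizer depends on the robustness level, even when the regression and causal kernels both exist. The dependence is governed by the subspace $\mathcal X\cap\operatorname{Range}P$. If it is closed, a minimizer exists at all levels or only at isolated ones, and data can decide existence at each level. If it is not closed, every $F_\sigma$ set occurs, and under Gaussian noise no consistent test is available.

In the proper closed case we determined the exact list of existence sets for polynomially decaying $\sigma_j$. For other decay rates we proved only discreteness. It would also be useful to extend the test of Section 5.2 to an unknown observational law and to discretely recorded curves.

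## Supplement: Proofs

We write $s_j(T)$ for the singular values of a compact operator $T$. We use the following standard facts (Gohberg and Krein, 1969, Chapter II):

- $s_{2j-1}(ST)\le s_j(S)s_j(T)$.
- $s_{j+d}(T+R)\le s_j(T)$ if $R$ has rank $d$.
- Weyl's inequality: the product of the moduli of any $n$ distinct eigenvalues of $T$ is at most $s_1(T)\cdots s_n(T)$.

### S.1. Proof of Lemma 3.1

The operators $K_\gamma$ and $Z_\gamma$ depend continuously on $(A,\gamma)$ in Hilbert–Schmidt norm. Suppose that $(A_n,\gamma_n)\to(A,\gamma)$ and $N(A_n,\gamma_n)\le c<\infty$. A subsequence of the minimizers converges weakly to a kernel $\beta$ with $\|\beta-b\|_2\le c$. Passing to the limit in (2.1) gives $K_\gamma\beta=Z_\gamma$, so $N(A,\gamma)\le c$. Finally, $\mathcal E(A)=\bigcup_k\{\gamma:N(A,\gamma)\le k\}$. ∎

### S.2. Proof of Proposition 4.1

Since $PC=B\Pi$ and $C=C\Pi$, we have $M=\Pi B^*C=\Pi M\Pi\succeq0$. Put $\delta=\beta-\beta_0$ and $z=r-B^*\delta$. Equation (2.1) is then $P\delta=\gamma Bz$.

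Suppose this equation holds. Then $Bz$ takes values in $\mathcal X_0$, so $z=\Pi z$ and $\delta=\gamma Cz$. Applying $\Pi$ to the definition of $z$ gives $(I+\gamma M)z=\Pi r$. Hence $\delta=\delta_\gamma$ and $F(\gamma)=(I-\Pi)z=0$.

Conversely, take $\delta=\delta_\gamma$. Then
$$\Pi z=\Pi r-\gamma M(I+\gamma M)^{-1}r=(I+\gamma M)^{-1}\Pi r,$$
so $P\delta_\gamma=\gamma B\Pi z$. If $F(\gamma)=0$, then $\Pi z=z$ and (2.1) holds. The bound (4.1) follows from $\|\delta_\gamma\|_2\le\gamma\|C\|\|r\|_2$.

For the shift (4.2) we have $I-\Pi=\xi_0\otimes\xi_0$ and $r=B^*\theta$. Moreover, $C=\sum_{j\ge1}t_j^{-1/2}(P^{-1}u_j)\otimes\xi_j$ and $M\xi_j=\xi_j/t_j$ for $j\ge1$. Therefore
$$\delta_\gamma=\sum_j\frac{\gamma}{\gamma+t_j}(P^{-1}u_j)\otimes\theta^*u_j.$$
The condition $F(\gamma)=0$ says that $(\theta-\delta_\gamma)^*f=0$, which is (4.3). ∎

### S.3. Proof of Theorem 3.3

Let $\xi_i$ be independent standard Gaussian variables. To $\mathbf w=(w_i)\in\ell^2(\mathcal X)$ we associate
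$$W=\sum_i\xi_iw_i,\qquad A=\mathcal S^{-1}(\beta_c^*W,W).$$
Then $Q=\sum_iw_i\otimes w_i$ and $\mathbb E\|W\|_{\mathcal X}^2=\|\mathbf w\|^2$. Write $N(\mathbf w,\gamma)$ for the function of Lemma 3.1 with $b=\beta_c$. By that lemma, for a compact interval $\mathcal I\subset(0,\infty)$ and a continuous function $\psi$ on $\mathcal I$,
$$\{\mathbf w:N(\mathbf w,\gamma)>\psi(\gamma)\text{ for all }\gamma\in\mathcal I\}\quad\text{is open.}\tag{S.1}$$

Call $\mathbf w$ *elementary* if it is a finite sequence in $\mathcal X_0$, padded with zeros. In that case $L=P^{-1}Q=\sum_i(P^{-1}w_i)\otimes w_i$ is bounded and has finite rank. Since $P(I+\gamma L)=K_\gamma$ is injective, $I+\gamma L$ is invertible. By (2.2), $\mathcal E(A)=(0,\infty)$, and $D_\gamma=(I+\gamma L)^{-1}\theta$ is continuous in $\gamma$.

The idea is that a small positive change of $Q$ can add an almost nilpotent block to $L$. The resolvent of that block produces an arbitrary polynomial in $\gamma$.

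**Step 1: Produce a nonsymmetric rank-one term from a small shift.**

*Claim. Let $\phi\in H$, let $\mathcal M\subset H$ be a finite-dimensional subspace, and let $\varepsilon>0$. There are a unit vector $g\perp\mathcal M$ and $w\in\mathcal X_0$ such that*
$$\|w\|_{\mathcal X}<\varepsilon,\qquad\|(P^{-1}w)\otimes w-g\otimes\phi\|<\varepsilon.$$

If $P^{-1}:\mathcal X_0\to H$ were bounded for the norm of $\mathcal X$, then $\mathcal X_0$ would be closed. Hence there are $g_n\in\mathcal G$ with
$$\|g_n\|=1,\qquad\|Pg_n\|_{\mathcal X}\to0.\tag{S.2}$$
Since $P$ has dense range, $g_n\to0$ weakly. The orthogonal projection $\pi_{\mathcal M}$ maps the dense subspace $\mathcal G$ onto $\mathcal M$, so it has a linear right inverse $R:\mathcal M\to\mathcal G$. Replacing $g_n$ by $g_n-R\pi_{\mathcal M}g_n$ and normalizing, we retain (S.2) and obtain $g_n\perp\mathcal M$.

Choose $\phi'\in\mathcal X_0$ with $\|\phi'-\phi\|<\varepsilon/2$, and put $w=a\phi'+a^{-1}Pg_n$. Then
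$$(P^{-1}w)\otimes w=g_n\otimes\phi'+a^2(P^{-1}\phi')\otimes\phi'+(P^{-1}\phi')\otimes Pg_n+a^{-2}g_n\otimes Pg_n.$$
Taking first $a>0$ small and then $n$ large proves the claim.

**Step 2: Add a prescribed continuous function to $N^2$.**

*Claim. Let $\mathbf w$ be elementary, let $h\ge0$ be continuous on a compact interval $\mathcal I\subset(0,\infty)$, and let $\varepsilon>0$. There are elementary extensions $\mathbf w'$ of $\mathbf w$, arbitrarily close to $\mathbf w$, such that*
$$\sup_{\gamma\in\mathcal I}|N(\mathbf w',\gamma)^2-N(\mathbf w,\gamma)^2-h(\gamma)|<\varepsilon.$$

Choose $\chi\in G$ with $\theta\chi\ne0$, and set $\phi=P\theta\chi$. The continuous function $\kappa(\gamma)=\|D_\gamma^*\phi\|$ is positive, because (2.2) gives $D_\gamma\chi\ne0$ and
$$\langle D_\gamma^*\phi,\chi\rangle=\langle K_\gamma D_\gamma\chi,D_\gamma\chi\rangle>0.$$
Apply the Weierstrass theorem to $\sqrt{h(\gamma)}/(\gamma^2\kappa(\gamma))$. We obtain $b_1,\dots,b_m$, and then a small $t>0$, such that
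$$\tilde h(\gamma)=\kappa(\gamma)^2\Big\{t^2\sum_{k=1}^m\gamma^{2k}+\Big(\sum_{k=1}^mb_k(-\gamma)^{k+1}\Big)^2\Big\}$$
is within $\varepsilon/3$ of $h$ on $\mathcal I$. These numbers are now fixed.

Let $\mathcal M$ be a finite-dimensional subspace containing $\phi$ and all the $w_i$. For any orthonormal $g_1,\dots,g_{m+1}\in\mathcal M^\perp$, define
$$\phi_1=t\phi,\qquad\phi_k=g_{k-1}\quad(2\le k\le m),\qquad\phi_{m+1}=t^{-1}\sum_{k=1}^mb_kg_k,$$
and put $V=\sum_{k=1}^{m+1}g_k\otimes\phi_k$. Then $V^{m+2}=0$ and $LV=0$. Consequently,
$$(I+\gamma(L+V))^{-1}=(I+\gamma V)^{-1}(I+\gamma L)^{-1}.\tag{S.3}$$
The finite Neumann series for $(I+\gamma V)^{-1}$ shows that all these inverses are bounded on $\mathcal I$ by a constant independent of $\mathcal M$ and the $g_k$.

For $x\in\mathcal M$, solving the triangular system gives
$$(I+\gamma V)^{-1}x=x+\langle\phi,x\rangle\Big\{t\sum_{k=1}^m(-\gamma)^kg_k+\sum_{k=1}^mb_k(-\gamma)^{k+1}g_{m+1}\Big\}.$$
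It follows that
$$\|(I+\gamma V)^{-1}\pi_{\mathcal M}D_\gamma\|_2^2=\|\pi_{\mathcal M}D_\gamma\|_2^2+\tilde h(\gamma).$$
The family $\{D_\gamma:\gamma\in\mathcal I\}$ is compact in Hilbert–Schmidt norm. We can therefore fix $\mathcal M$ so large that, for every choice of the $g_k$,
$$\Big|\|(I+\gamma(L+V))^{-1}\theta\|_2^2-\|D_\gamma\|_2^2-\tilde h(\gamma)\Big|<\varepsilon/3\quad\text{on }\mathcal I.$$

Each $\phi_k$ depends only on the preceding vectors $g_i$. Apply Step 1 successively to $\phi_k$ and $\mathcal M+\operatorname{span}(g_1,\dots,g_{k-1})$, with tolerance $\varepsilon'$. This gives $g_k$ and $w_k'$. Append $w_1',\dots,w_{m+1}'$ to $\mathbf w$. The new sequence and its operator $L'$ satisfy
$$\|\mathbf w'-\mathbf w\|\le\sqrt{m+1}\,\varepsilon',\qquad\|L'-L-V\|\le(m+1)\varepsilon'.$$
By the uniform bound on (S.3), the claim holds for all sufficiently small $\varepsilon'$.

**Step 3: Iterate and pass to the limit.**

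A nonnegative lower semicontinuous function is an increasing limit of nonnegative, finite continuous functions. Hence $\Lambda=\sum_{k\ge1}h_k$ with continuous $h_k\ge0$. Let $\mathcal I_k=[\eta/k,k/\eta]$, and let $(y_k)\subset\mathcal X_0$ be dense in $H$. Start with $\mathbf w^0=0$ and $\eta_0=\eta$, and write $N_k=N(\mathbf w^k,\cdot)$.

Given $\mathbf w^{k-1}$ and $\eta_{k-1}$, apply Step 2 and then append a sufficiently small nonzero multiple of $y_k$. The last operation changes $L$ arbitrarily little. We obtain an elementary $\mathbf w^k$ with $\|\mathbf w^k-\mathbf w^{k-1}\|\le\eta_{k-1}/2$ such that
$$\rho_k=N_k^2-N_{k-1}^2-h_k$$
satisfies $|\rho_k|\le2^{-k}\eta$ on $\mathcal I_k$. By (S.1), we can choose $0<\eta_k\le\eta_{k-1}/2$ such that
$$\|\mathbf w-\mathbf w^k\|\le\eta_k\quad\Longrightarrow\quad N(\mathbf w,\cdot)>N_k-1/k\ \text{ on }\mathcal I_k.\tag{S.4}$$

The limit $\mathbf w=\lim_k\mathbf w^k$ satisfies $\|\mathbf w-\mathbf w^k\|\le\eta_k$ for all $k\ge0$. Its entries span a dense subspace of $H$, so $Q$ is injective. Each $\rho_k$ is continuous on $(0,\infty)$, and $\rho=\sum_k\rho_k$ converges locally uniformly, with $|\rho|\le\eta$ on $\mathcal I_1$. Thus
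$$N_k^2\to\|\theta\|_2^2+\Lambda+\rho$$
pointwise in $[0,\infty]$. Lemma 3.1 gives $N(\mathbf w,\cdot)\le\lim_kN_k$, and (S.4) gives the reverse inequality. ∎

### S.4. Proof of Theorem 3.2

In case 1 we have $\Pi=I$, and the assertion follows from Proposition 4.1.

In case 3, necessity is Lemma 3.1. For sufficiency, write the given set as an increasing union of closed sets $\Gamma_k$. Apply Theorem 3.3 to the lower semicontinuous function $\Lambda(\gamma)=\inf\{k:\gamma\in\Gamma_k\}$.

It remains to treat case 2. The zero shift realizes $(0,\infty)$. If $\sigma_j\asymp j^{-\nu}$, then $\nu>1/2$, since $J$ is Hilbert–Schmidt.

**Step 1: Express the levels as eigenvalues.**

Suppose that $\mathcal E(A)\ne(0,\infty)$. By Proposition 4.1, some matrix coefficient $\psi(\gamma)=\langle\xi,F(\gamma)\chi\rangle$ is not identically zero. It vanishes on $\mathcal E(A)$ and has the form
$$\psi(\gamma)=a-\gamma\langle u,(I+\gamma M)^{-1}v\rangle,\qquad u,v\in L^2(\mathbb P).$$
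If $a=0$, then
$$-\psi(\gamma)/\gamma=\langle u,v\rangle-\gamma\langle Mu,(I+\gamma M)^{-1}v\rangle$$
has the same form and the same positive zeros. Since $\psi$ is analytic near $[0,\infty)$, its zero at the origin has finite order. After finitely many divisions and a rescaling, we may assume $a=1$.

For $\gamma\in\mathcal E(A)$, the vector $x=(I+\gamma M)^{-1}v$ then satisfies $\gamma\langle u,x\rangle=1$. Hence $x\ne0$ and
$$M'x=-x/\gamma,\qquad M':=M-v\otimes u.\tag{S.5}$$
As $M'$ is compact, $\mathcal E(A)$ has finitely many points in each bounded interval.

**Step 2: Prove that (3.1) is necessary.**

We have $M=(JB\Pi)^*(JB\Pi)$, where $B\Pi:L^2(\mathbb P)\to\mathcal X_0$ is Hilbert–Schmidt. Thus $s_{2j-1}(M)\le\sigma_j^2s_j(B\Pi)^2$. Together with $s_{j+1}(M')\le s_j(M)$, this shows that $a_j=j^{2\nu}s_j(M')$ is summable.

Let $\gamma_1<\gamma_2<\cdots$ enumerate $\mathcal E(A)$. By (S.5), Weyl's inequality and $n^n\le e^nn!$,
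$$\frac{n^{2\nu}}{\gamma_n}\le n^{2\nu}\Big(\prod_{j\le n}s_j(M')\Big)^{1/n}\le e^{2\nu}(a_1\cdots a_n)^{1/n}.$$
Carleman's inequality $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$ now gives (3.1).

**Step 3: Choose poles for a given set of levels.**

Let $\Gamma=\{\gamma_k\}$ satisfy (3.1). In this step and the next we find $t_j>0$ and real $c_j$ such that
$$\sum_j\frac{j^{2\nu}}{t_j}<\infty,\qquad\sum_j|c_j|<\infty,\qquad\Gamma=\Big\{\gamma>0:\sum_j\frac{c_j}{\gamma+t_j}=0\Big\}.\tag{S.6}$$

Fix $2<\alpha<2\nu+1$, and an integer $q\ge2$ so large that
$$\vartheta:=2^{-(\alpha-2)/2}e^{\pi/q}<1.$$
Put $x_k=\max(1/\gamma_k,k^{-2\nu-2})$, where $1/\gamma_k=0$ if $\Gamma$ has fewer than $k$ points. The sequence $y_j=x_{\lceil j/q\rceil}$ is nonincreasing, and $\sum_jj^{2\nu}y_j<\infty$. Define
$$t_j^{-1}=j^{-\alpha}\sup_{k\ge j}k^\alpha y_k.$$
Monotonicity gives $k^\alpha y_k\lesssim\sum_{k/2\le i\le k}i^{\alpha-1}y_i$. Since $2\nu-\alpha>-1$, we obtain
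$$\sum_j\frac{j^{2\nu}}{t_j}\lesssim\sum_ii^{\alpha-1}y_i\sum_{j\le2i}j^{2\nu-\alpha}\lesssim\sum_ii^{2\nu}y_i<\infty.$$
By construction, $t_j/j^\alpha$ is nondecreasing, $t_j\le j^{2\nu+2}$, and $t_j\le\gamma_k$ whenever $\lceil j/q\rceil=k$.

**Step 4: Expand a quotient of entire functions.**

Set
$$\mathsf n(z)=\prod_k(1-z/\gamma_k),\qquad\mathsf d(z)=\prod_j(1+z/t_j).$$
The last property in Step 3 gives $|\mathsf n(z)|\le\mathsf d(|z|)^{1/q}$. Put $\tau_j=t_j/j^2$. Then $\tau_j$ increases, and
$$\Theta_j:=\prod_{k\le j}\frac{\tau_j}{\tau_k}\ge\Big(\frac{j^j}{j!}\Big)^{\alpha-2}\ge2^{(\alpha-2)(j-1)}.$$

For $x\in\{j,j+\frac12\}$ and every $k$, considering $k\le j$ and $k>j$ separately gives
$$\Big|1-\frac{\tau_jx^2}{t_k}\Big|\ge\max\Big(1,\frac{\tau_j}{\tau_k}\Big)\Big|1-\frac{x^2}{k^2}\Big|,\qquad1+\frac{\tau_jx^2}{t_k}\le\max\Big(1,\frac{\tau_j}{\tau_k}\Big)\Big(1+\frac{x^2}{k^2}\Big).$$
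Multiply over $k$ and use Euler's products for $\sin$ and $\sinh$, including $\prod_{k\ne j}|1-j^2/k^2|=1/2$. With $r_j=\tau_j(j+\frac12)^2\in(t_j,t_{j+1})$, this yields
$$\mathsf d(\tau_jx^2)\le\Theta_je^{\pi x},\qquad t_j|\mathsf d'(-t_j)|\ge\frac{\Theta_j}{2},\qquad\min_{|z|=r_j}|\mathsf d(z)|\ge\frac{\Theta_j}{\pi(j+\frac12)}.$$

We have $\Theta_j^{1/q-1}e^{\pi j/q}\lesssim\vartheta^j$. Hence the residues $c_j=\mathsf n(-t_j)/\mathsf d'(-t_j)$ satisfy $|c_j|\lesssim j^{2\nu+2}\vartheta^j$, and $|\mathsf n/\mathsf d|\lesssim j\vartheta^j$ on $|z|=r_j$. Cauchy's formula on these circles gives
$$\frac{\mathsf n(z)}{\mathsf d(z)}=\sum_j\frac{c_j}{z+t_j}.$$
This proves (S.6).

**Step 5: Realize the expansion by a shift.**

Let $\theta\ne0$ have finite rank, and put $\mathcal R=\theta^*H$. Since $\mathcal X_0$ is dense in $H$, we have $\theta^*\mathcal X_0=\mathcal R$. We may therefore choose $f\in\mathcal X\setminus\mathcal X_0$ with $\theta^*f=0$. On $\mathcal X_0$ define
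$$\ell(u)=\langle f,P^{-1}u\rangle,\qquad\langle u,v\rangle_P=\langle u,P^{-1}v\rangle=\langle Ju,Jv\rangle.$$

The map $u\mapsto(\ell(u),\theta^*u)$ from $\mathcal X_0$ to $\mathbb R\times\mathcal R$ is onto. Indeed, suppose that $(a,\chi)\in\mathbb R\times\mathcal R$ is orthogonal to its range. Substituting $u=Pg$ shows that $af+P\theta\chi$ is orthogonal to $\mathcal G$, and hence zero. As $f\notin\operatorname{Range}P$, we get $a=0$. Then $\theta\chi=0$, and so $\chi=0$.

Fix $0\ne\chi\in\mathcal R$, and choose $x,y\in\mathcal X_0$ with images $(1,0)$ and $(0,\chi)$. Put
$$v_j=\sqrt{\varepsilon|c_j|}\,\big(x+\operatorname{sign}(c_j)y\big),$$
with $\varepsilon>0$ so small that $\sum_j\|v_j\|_P^2<1$.

The conditions $\ell(u)=0$, $\theta^*u=0$ and $\langle u,x\rangle_P=\langle u,y\rangle_P=0$ define a closed subspace of $\mathcal X_0$ of finite codimension $d$. The singular value decomposition of $J$ on this subspace gives vectors $e_j$ that are orthogonal in $\mathcal X$, orthonormal for $\langle\cdot,\cdot\rangle_P$, and satisfy $\|e_j\|_{\mathcal X}\le1/\sigma_{j+d}$.

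Every finite section of the matrix $(1_{i=j}-\langle v_i,v_j\rangle_P)$ is positive definite. By Cholesky factorization, it is the Gram matrix for $\langle\cdot,\cdot\rangle_P$ of vectors $\tilde e_j\in\operatorname{span}(e_1,\dots,e_j)$. Since $\|\tilde e_j\|_P\le1$, we have $\|\tilde e_j\|_{\mathcal X}\le1/\sigma_{j+d}$. The vectors $u_j=v_j+\tilde e_j$ therefore satisfy
$$\langle u_i,u_j\rangle_P=1_{i=j},\qquad\|u_j\|_{\mathcal X}\lesssim j^\nu,\qquad\ell(u_j)\,\theta^*u_j=\varepsilon c_j\chi.$$

Define $W$ by (4.2) with independent standard Gaussian $\xi_j$, and put $A=\mathcal S^{-1}(\beta_c^*W,W)$. By (S.6), $A\in\mathcal V(\mathcal X)$. Equation (4.3) reduces to $\sum_jc_j/(\gamma+t_j)=0$, so $\mathcal E(A)=\Gamma$. ∎

### S.5. Proof of Corollary 3.4

The space $\mathcal X=\mathbb H^s$ contains the eigenfunctions of $P$, so it is a regularity class. For $s<2m$, the infinite-dimensional space $\mathcal X_0=\operatorname{Range}P$, with its $\mathbb H^{2m}$ norm, is compactly embedded in $\mathcal X$. It is therefore not closed in $\mathcal X$.

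For $s\ge2m$, the subspace $\mathcal X_0$ is closed and has finite codimension. It is proper because $\mathbb H^s$ is dense in $\mathbb H^{2m}$. The embedding $\mathbb H^s\to\mathbb H^m$ on a bounded interval has singular values of order $j^{-(s-m)}$ (Edmunds and Triebel, 1996). This order is unchanged by passing to a subspace of finite codimension or to an equivalent norm. Theorem 3.2 applies with $\nu=s-m$. ∎

### S.6. Proof of Corollary 4.2

For part 1, take $\mathcal X=\operatorname{Range}Q$, which contains $W$ almost surely. Neither Proposition 4.1 nor Step 1 of Section S.4 uses density of $\mathcal G$. If $\mathcal E(A)\ne(0,\infty)$, then $\Pi\ne I$, so $\dim\mathcal X_0\le k-1$. The operator $M'$ in (S.5) then has rank at most $k$, and hence at most $k$ nonzero eigenvalues.

For part 2, we have $r=B^*\theta$. Since $M=(\Pi B^*)C$, the operator $I+\gamma C\Pi B^*$ has the inverse $I-\gamma C(I+\gamma M)^{-1}\Pi B^*$. Thus
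$$F(\gamma)=(I-\Pi)B^*(I+\gamma C\Pi B^*)^{-1}\theta.$$
If this vanishes for one $\gamma$ and $\theta$ has dense range, then $(I-\Pi)B^*=0$. Hence $F$ vanishes identically. ∎

### S.7. Proof of Proposition 5.1

For i.i.d. centred Hilbert-valued variables with a finite moment of order $3/2$, the sample mean is almost surely $o(n^{-1/3})$ (de Acosta, 1981). We work on the event where this holds for the errors of the empirical second-moment operators in both environments. This event does not depend on $\gamma$.

Fix $\gamma$, drop it from the notation, and put $\lambda=n^{-1/4}$. Then
$$\Delta:=\|\hat K-K\|+\|\hat Z-Z\|_2=o(\lambda).$$
The kernel $b=(K+\lambda I)^{-1}Z$ minimizes $\Psi=\Phi+\lambda\|\cdot\|_2^2$. Hence $\lambda\|b\|_2^2\le\Phi(0)$ and $\Psi(b)\to\inf\Phi$. For large $n$,
$$\|\hat\beta-b\|_2\le2\Delta(1+\|b\|_2)/\lambda,\tag{S.7}$$
so $\|\hat\beta\|_2=O(\lambda^{-1/2})$. Since $(K+\lambda I)(\hat\beta-b)=\hat Z-Z-(\hat K-K)\hat\beta$, we obtain
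$$\Psi(\hat\beta)-\Psi(b)=\|(K+\lambda I)^{1/2}(\hat\beta-b)\|_2^2\le\Delta^2(1+\|\hat\beta\|_2)^2/\lambda\to0.$$
This proves the first assertion.

If $\gamma\in\mathcal E(A)$, then $b=(K+\lambda I)^{-1}K\beta_\gamma\to\beta_\gamma$, and (S.7) gives consistency. Otherwise $\hat\beta$ has no bounded subsequence, because a weak limit point would minimize $\Phi$. ∎

### S.8. Proof of Theorem 5.2

**Step 1: Construct the test in the closed case.**

Let $\iota:\mathcal X\to H$ be the embedding. Its adjoint has dense range, so Gram–Schmidt gives $h_i\in H$ such that $(\iota^*h_i)$ is an orthonormal basis of $\mathcal X$. Then
$$\mathbb E\|W\|_{\mathcal X}^2=\sum_i\langle h_i,Qh_i\rangle.$$
Let $k_n$ be the largest $k\le n$ with $\sum_{i\le k}\|h_i\|^2\le n^{1/3}$. On the event of Section S.7,
$$\hat\mu_n:=\sum_{i\le k_n}\langle h_i,(\hat K_1-P)h_i\rangle\to\mathbb E\|W\|_{\mathcal X}^2.$$

With $\hat R_A$ the empirical risk in the shifted environment, define
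$$\hat{\mathcal E}_n=\big\{\gamma>0:\|\hat\beta_\gamma-\beta_0\|_2^2\le1+\gamma^2c_0^2\hat\mu_n\hat R_A(\beta_0)\big\}.$$
Almost surely, the threshold has a finite limit for every $\gamma$, and this limit exceeds the right-hand side of (4.1). Proposition 5.1 now proves part 1.

**Step 2: Construct a continuous family of experiments in the nonclosed case.**

Equip $\mathcal X\cap\operatorname{Range}P^{1/2}$ with the Hilbert norm $(\|u\|_{\mathcal X}^2+\|P^{-1/2}u\|^2)^{1/2}$, and let $\mathcal Y$ be the closure of $\mathcal X_0$ in this space. Then $\mathcal Y$ is a regularity class with $\mathcal Y_0=\mathcal X_0$. The vectors in (S.2) satisfy $\langle g_n,Pg_n\rangle\to0$, and hence $\|Pg_n\|_{\mathcal Y}\to0$. Thus $\mathcal Y_0$ is not closed in $\mathcal Y$, and Section S.3 applies to $\mathcal Y$.

The residual $\zeta=Y^O-\beta_0^*X^O$ is Gaussian, nonzero and independent of $X^O$. Choose $\chi\ne0$ in its Cameron–Martin space and $0\ne h\in H$. Put $\beta_c=\beta_0+h\otimes\chi$. For the shift associated with $\mathbf w\in\ell^2(\mathcal Y)$,
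$$(Y^A-\beta_0^*X^A,X^A)\overset{d}{=}(\zeta,X^O)+(\langle h,W\rangle\chi,W),$$
with independent summands.

The total variation distance between two translates of a Gaussian measure is at most the Cameron–Martin norm of the difference of the translations. Couple two shifts through the same $\xi_i$. The laws of one shifted observation are then at distance at most a constant times
$$\mathbb E\|W-W'\|_{\mathcal Y}\le\|\mathbf w-\mathbf w'\|.$$
Hence $p_n(\mathbf w)=\mathbb E\varphi_n$ is continuous on $\ell^2(\mathcal Y)$ for every test $\varphi_n$.

**Step 3: Apply Baire's theorem.**

The elementary sequences are dense in $\ell^2(\mathcal Y)$ and have $\mathcal E(A)=(0,\infty)$. The sets
$$\mathcal O_k=\{\mathbf w:N(\mathbf w,\gamma)>k\text{ for all }\gamma\in[1/k,k]\}$$
are open by (S.1) and dense by Step 2 of Section S.3. On their intersection, $\mathcal E(A)=\emptyset$.

Suppose that tests as in part 2 exist. Then $\ell^2(\mathcal Y)$ is covered by the nowhere dense complements of the $\mathcal O_k$ together with the closed sets
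$$\{\mathbf w:p_n(\mathbf w)\le1/2\text{ for all }n\ge k\},\qquad k\ge1.$$
By Baire's theorem, one of the latter sets has interior points, and so contains an elementary sequence. At that sequence $p_n\to1$, which is a contradiction. ∎
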